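# The Price of the Convex Hull: Optimal Learning Error in Private Byzantine-Resilient Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient vector consensus (RVC) rules keep every aggregate inside the convex hull of the normal agents' parameters. The ImprovDML framework of Liu et al. combines them with Gaussian privacy noise, on the view that staying in the hull helps accuracy and that noise harms it. We determine the best worst-case asymptotic learning error of this design, over all graphs and all rules, and find that both effects go the other way. Consider $n$ agents, $f=\delta n$ of them Byzantine, in dimension $d$ and with gradient heterogeneity $\tau^2$. Without noise, the optimal error is exactly $\frac{df}{n-(d+1)f}\tau^2$, more than $d$ times the error attainable without the hull constraint. With privacy noise of variance $\sigma^2$, and for $n\ge\max\{C_0df,d^2\}$, the optimal error is of order
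$$\delta\tau^2\min\Big\{d,\ 1+\frac{\delta\tau^2}{\sigma^2\log(1/\delta)}\Big\},$$
which decreases as the noise grows. Above a noise threshold the constraint costs nothing, not even a constant factor. The lower bounds allow memory, randomization and extra communication. Two new RVC rules attain them.

## 1 INTRODUCTION

In decentralized distributed machine learning (DML), agents train a common model by exchanging parameters. Some agents may be Byzantine, and the messages of the others may reveal private data. A standard response is to perturb the gradients and then aggregate robustly.

Many robust rules, such as clipping [2] and outlier removal [3], can output a point outside the convex hull of the normal agents' parameters. Liu, Zhao, Chai, Cheng and Wang [1] regard this as a source of error. Their framework, ImprovDML, uses RVC rules, which never leave the hull. For a common initialization, their bound on the asymptotic error has the form
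$$C_3\chi^2(\theta^2+\tau^2)+C_4d\sigma^2 .$$
Here $\theta^2$ is the sampling variance, and $\chi^2$ measures how far the induced mixing matrix is from being doubly stochastic. The size of $\chi^2$ is left open, as is the necessity of the noise term. This paper asks how small the error can be when the RVC rule is chosen as well as possible.

### 1.1 Related Work

In **Byzantine-resilient DML**, an error of order $(f/n)\tau^2$ is unavoidable [4,5]. The coordinate-wise trimmed mean attains this order [5], and momentum removes the effect of sampling noise [6]. Ruan et al. [7] give tight error bounds for the worst rule with a given robustness coefficient. These results impose no hull constraint.

In **resilient vector consensus**, Helly's theorem yields a point of the normal hull when $n>(d+1)f$ [8]. Iterative rules appear in [9,10], and Li et al. [11] apply them to learning. Recent work studies faster computation [12] and weaker validity conditions [13].

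The closest results to ours are those of Cambus and Melnyk [14] and Cambus et al. [15]. For a single noiseless aggregation, they show that the best approximation ratio for the mean under the hull constraint is $2d$. The ratio is relative to the radius of the set of all means of $n-f$ inputs. Byzantine inputs can make that radius arbitrarily large, so it gives no upper bound in terms of $\tau$. Our hard instance develops their configuration of $d$ nearby groups.

In **private Byzantine-resilient DML**, the optimization bounds of [1,16,17] all worsen with the noise. Two benefits of noise are known. Boudou et al. [18] show that strong noise reduces the generalization gap. Chen et al. [19] show that noise reduces the bias of median and sign methods on heterogeneous data. The latter effect is related to ours, but it concerns particular coordinate-wise rules. We show that noise is necessary and sufficient for removing a dimension factor that affects every hull-preserving rule.

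### 1.2 Main Contributions

- We prove a lower bound for every hull-preserving algorithm, on every graph and at every noise level (Theorem 1). The losses are strongly convex quadratics, and the Byzantine agents follow the protocol.
- We construct an RVC rule with nearly uniform weights (Theorem 2). Without noise it matches the lower bound exactly, for every $n>(d+1)f$.
- We construct an RVC rule with memory whose asymptotic error has no term growing with $\sigma$ (Theorem 3). This determines the optimal error as a function of the noise (Theorem 4).

Section 2 formulates the problem and the two rules. Section 3 contains the results and proofs, Section 4 gives a numerical example, and Section 5 concludes.

**Basic Notations:** The norm $\|\cdot\|$ is Euclidean, and $e_1,\dots,e_d$ is the standard basis. For a tuple $z=(z_i)$ and an index set $H$, let $\bar z_H$ be the mean over $H$, and let $\mathrm{Var}_H(z)=|H|^{-1}\sum_{i\in H}\|z_i-\bar z_H\|^2$. We omit $H$ when it is the set of normal agents. Note that $\sqrt{\mathrm{Var}}$ is a seminorm. For a random sequence $a(k)$, put
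$$\|a\|_K=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|a(k)\|^2\Big)^{1/2}.$$
We write $\asymp$ for equality up to absolute constant factors, and abbreviate
$$\bar n=n-f,\quad \delta=\frac fn,\quad n_0=n-(d+1)f,\quad \kappa=\frac{df}{n_0},\quad \kappa_1=\frac{f}{n-2f},$$
$$\ell=\log\frac{n}{f+d},\quad \ell'=\log\frac{2n}{f},\quad \nu^2=\tau^2+\theta^2,\quad \omega^2=\nu^2+d\sigma^2 .$$

## 2 PROBLEM FORMULATION

### 2.1 Network Model

The agents $\mathcal V=\{1,\dots,n\}$ communicate synchronously. An unknown set of $f\ge1$ agents is Byzantine, and the others form the normal set $\overline{\mathcal V}$. Byzantine agents may send different messages to different neighbors. They see all randomness generated so far, including that of the current iteration.

Our lower bounds allow any time-varying directed graph, and our algorithms use the complete graph. We sometimes use an *agreement step*. For $n>3f$, the protocol of [20] gives all normal agents the same list of $n$ vectors, in which every normal agent's entry is the vector it sent.

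### 2.2 Hull-Preserving Decentralized DML

Agent $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$, and the objective is $F=\bar n^{-1}\sum_{i\in\overline{\mathcal V}}F_i$. As in [1], iteration $k=0,\dots,K-1$ begins with the local step
$$\tilde x_i(k)=x_i(k)-\gamma\,[g_i(k)+\eta_i(k)],\qquad \gamma=c/\sqrt K. \tag{1}$$
Here $c>0$ is a constant, $g_i(k)$ is a stochastic gradient, and $\eta_i(k)\sim N(0,\sigma^2I_d)$ is fresh independent noise. The initial parameters have finite second moments and depend on neither $K$ nor the losses.

An aggregation phase then produces $x_i(k+1)$. It may be any protocol, with memory, randomization and several rounds of communication.

**Definition 1.** (Hull preservation). An algorithm of this form is *hull-preserving* if, for all losses, all Byzantine sets and all attacks, almost surely
$$x_i(k+1)\in\mathrm{conv}\{\tilde x_j(k):j\in\overline{\mathcal V}\}\qquad\text{for all } i\in\overline{\mathcal V}\text{ and all }k. \tag{2}$$

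Condition (2) is the row-stochastic representation used in [1, Lemma 2]. ImprovDML satisfies it for all mixing weights whenever its RVC routine tolerates $f$ faulty neighbors.

### 2.3 Two RVC Algorithms

Let $z=(z_1,\dots,z_n)$ be a list of vectors. Its *safe area* [8] is
$$S(z)=\bigcap_{|H|=\bar n}\mathrm{conv}\{z_j:j\in H\}.$$
We shrink each hull by capping the weights:
$$Z_H(z)=\Big\{\sum_{j\in H}w_jz_j:\ 0\le w_j\le\frac1{n_0},\ \sum_{j\in H}w_j=1\Big\},\qquad Z(z)=\bigcap_{|H|=\bar n}Z_H(z).$$
The sets $Z_H$ are the zonoid trimmed regions of Koshevoy and Mosler [21]. We write $\mathrm{TM}(z)$ for the coordinate-wise trimmed mean, which discards the $f$ largest and $f$ smallest values in each coordinate.

**Algorithm 1 (Capped RVC).** All agents start at $0$. In each iteration, agent $i$ performs (1) and collects the list $z$ of all $n$ transmitted parameters, including its own. It sets $x_i(k+1)$ to the point of least norm in $Z(z)$.

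**Algorithm 2 (Tracking RVC).** Let $\alpha=K^{-1/4}$. Every agent keeps copies of the vectors $x,Q,m_1,\dots,m_n$, all initially $0$. In iteration $k$:

1. Perform (1), apply the agreement step, and put $z_j(k)=(x(k)-\tilde x_j(k))/\gamma$ for $j\in\mathcal V$.
2. Let $y(k)$ minimize $\langle Q(k),y\rangle$ over $y\in S(z(k))$, breaking ties by least norm.
3. Update
$$\begin{aligned}x(k+1)&=x(k)-\gamma y(k),\\ Q(k+1)&=(1-\alpha)Q(k)+y(k)-\mathrm{TM}(m(k)),\\ m_j(k+1)&=(1-\alpha)m_j(k)+\alpha z_j(k).\end{aligned}$$

In Algorithm 2, $\mathrm{TM}(m(k))$ is a momentum estimate of the gradient in the style of [5,6]. It is accurate, but it need not be safe. The vector $Q$ records the accumulated deviation from this estimate, and step 2 picks the safe point that best cancels the deviation. This selection is Blackwell's approachability strategy [22]. Its analysis uses the virtual iterate of error feedback [23].

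## 3 MAIN RESULTS

We begin with two lemmas. The first shows, in particular, that both algorithms are well defined and hull-preserving.

**Lemma 1.** Let $d\ge1$, $n>(d+1)f$, $z\in(\mathbb R^d)^n$ and $|H|=\bar n$.

(a) $\emptyset\ne Z(z)\subseteq S(z)$.

(b) For all $s\in Z(z)$ and $u\in\mathbb R^d$, we have $\langle u,s-\bar z_H\rangle^2\le\kappa\,\mathrm{Var}_H(\langle u,z\rangle)$. Hence $\|s-\bar z_H\|^2\le\kappa\,\mathrm{Var}_H(z)$.

(c) $\|\mathrm{TM}(z)-\bar z_H\|^2\le\kappa_1\mathrm{Var}_H(z)$.

**Proof.** (a) Any $d+1$ index sets of size $\bar n$ share at least $n_0$ indices. The mean over the shared indices lies in each of the corresponding sets $Z_H$. These sets are convex, so Helly's theorem gives $Z(z)\neq\emptyset$. The inclusion is immediate.

(b) Let $w$ represent $s$ in $Z_H$. Then
$$\sum_{j\in H}\Big(w_j-\frac1{\bar n}\Big)^2=\sum_{j\in H}w_j^2-\frac1{\bar n}\le\frac1{n_0}-\frac1{\bar n}=\frac\kappa{\bar n}. \tag{3}$$
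Apply Cauchy–Schwarz to $\langle u,s-\bar z_H\rangle=\sum_{j\in H}(w_j-1/\bar n)\langle u,z_j-\bar z_H\rangle$.

(c) In dimension one, $\mathrm{TM}(z)$ is the smallest point of $Z_{H'}$ when $H'$ indexes the $\bar n$ largest values. It is the largest point when $H'$ indexes the $\bar n$ smallest values. Thus $Z(z)=\{\mathrm{TM}(z)\}$. Apply (b) with $d=1$ to each coordinate and sum. ∎

The second lemma is the standard descent estimate for biased gradients.

**Lemma 2.** Let $F\ge F^*$ have an $L$-Lipschitz gradient, and let $\gamma\le1/(2L)$. Suppose that $p(0)=0$ and
$$p(k+1)=p(k)-\gamma[\nabla F(p(k))+b(k)+\zeta(k)],$$
where all terms are square integrable and $\mathbb E[\zeta(k)\mid p(k)]=0$. Then
$$\|\nabla F(p)\|_K^2\le\frac{2(F(0)-F^*)}{\gamma K}+\|b\|_K^2+2\gamma L\|\zeta\|_K^2 .$$

**Proof.** Put $G=\nabla F(p(k))$ and $w=G+b(k)$. Smoothness gives
$$\mathbb EF(p(k+1))\le\mathbb EF(p(k))-\gamma\mathbb E\langle G,w\rangle+\tfrac\gamma2\mathbb E\|w\|^2+L\gamma^2\mathbb E\|\zeta(k)\|^2 .$$
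Use $\|w\|^2-2\langle G,w\rangle=\|b(k)\|^2-\|G\|^2$ and sum over $k$. ∎

Our assumptions correspond to those of [1].

**Assumption 1.** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz, and $F\ge F^*$.

**Assumption 2.** (Variance). For all $x$, we have $\bar n^{-1}\sum_{i\in\overline{\mathcal V}}\|\nabla F_i(x)-\nabla F(x)\|^2\le\tau^2$. Given the past, the $g_i(k)$ are independent, with mean $\nabla F_i(x_i(k))$ and variance at most $\theta^2$.

**Assumption 3.** (Byzantine agents). $d\ge2$ and $n>(d+1)f$.

**Definition 2.** (Asymptotic learning error). The error of an algorithm is
$$\mathcal E=\sup\ \limsup_{K\to\infty}\ \max_{i\in\overline{\mathcal V}}\|\nabla F(x_i)\|_K^2 .$$
The supremum ranges over Byzantine sets, attacks, and instances satisfying Assumptions 1 and 2. We write $\mathcal E^*(\sigma)$ for the infimum of $\mathcal E$ over hull-preserving algorithms.

**Remark 1.** In [1] the gradient is evaluated at the average $\bar x(k)$. By smoothness, the two criteria agree whenever the time average of $\mathbb E\,\mathrm{Var}(x(k))$ tends to zero. The consensus theorem of [1] implies this condition, and our algorithms satisfy it.

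### 3.1 Lower Bound

**Theorem 1.** (Lower bound). Under Assumption 3, the following hold for all $\theta\ge0$.

(a) $\mathcal E^*(0)\ge\kappa\tau^2$, and $\liminf_{\sigma\to0}\mathcal E^*(\sigma)\ge\kappa\tau^2$.

(b) For every $\sigma>0$,
$$\mathcal E^*(\sigma)\ge\max\Big\{\kappa_1\tau^2,\ \frac{\delta\tau^2}{32}\min\Big\{d,\frac{\delta\tau^2}{32\sigma^2\ell'}\Big\}\Big\}.$$

**Proof.** Assume $\tau>0$, fix a hull-preserving algorithm, and take $K$ large enough that $\gamma L\le1$.

*Step 1: the instance.* Fix integers $1\le q\le d$ and $1\le t\le f$, and reals $a,a'>0$. Put $h=f-t+1$, $P=qt/\bar n$ and $u=(e_1+\dots+e_q)/\sqrt q$. For $j\le q$, define
$$v_j=au+a'\Big(e_j-\frac u{\sqrt q}\Big),\qquad \phi_j=\frac{u}{qa}+\frac1{a'}\Big(e_j-\frac u{\sqrt q}\Big).$$
Direct computation gives
$$\langle\phi_j,v_l\rangle=0\ \ (l\ne j),\qquad \sum_j\phi_j=\frac ua,\qquad \|\phi_j\|^2=\frac1{q^2a^2}+\frac{1-1/q}{a'^2}.$$

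Choose disjoint groups $C_1,\dots,C_q$ of $t$ normal agents each. Agents in $C_j$ have the loss $\frac L2\|x\|^2-\langle v_j,x\rangle$. The remaining normal agents form a set $U$ and have the loss $\frac L2\|x\|^2$. Note that $|U|\ge df+1-dt\ge h$. The Byzantine agents run the algorithm faithfully with the loss $\frac L2\|x\|^2$. All gradients are exact.

Then $\nabla F(x)=Lx-Pau$, and the heterogeneity equals
$$P(1-P)a^2+P(1-1/q)a'^2 . \tag{4}$$

*Step 2: a quantity that aggregation cannot increase.* Fix $j$. For all $i\in\mathcal V\setminus C_j$, put $y_i(k)=\langle\phi_j,x_i(k)\rangle$ and $\tilde y_i(k)=\langle\phi_j,\tilde x_i(k)\rangle$. Since $\phi_j$ is orthogonal to the linear terms of these agents' losses,
$$\tilde y_i(k)=(1-\gamma L)y_i(k)-\gamma\langle\phi_j,\eta_i(k)\rangle .$$
Let $T(y)$ be the average of the $h$ largest entries of $y$. The function $T$ is monotone, subadditive and positively homogeneous.

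All $n$ agents follow the protocol, so the same execution occurs under every choice of the Byzantine set. There are finitely many choices. Hence, almost surely, (2) holds for all of them simultaneously.

Let $B$ consist of $C_j$ and the indices of the $h-1$ largest entries of $\tilde y(k)$, so that $|B|=f$. For $i\notin C_j$, apply (2) with a Byzantine set that contains $B\setminus\{i\}$ and excludes $i$. This gives
$$y_i(k+1)\le\max\{\tilde y_i(k),\ \tilde y_{(h)}(k)\},$$
where $\tilde y_{(h)}$ is the $h$-th largest entry. Raising the smaller entries to $\tilde y_{(h)}$ does not change $T$. Therefore
$$T(y(k+1))\le T(\tilde y(k))\le(1-\gamma L)T(y(k))+\gamma T\big(-\langle\phi_j,\eta(k)\rangle\big). \tag{5}$$

If $\xi$ consists of at most $n$ standard Gaussians, Jensen's inequality gives $\exp(\lambda\mathbb ET(\xi))\le\frac nh e^{\lambda^2/2}$ for all $\lambda>0$. Thus $\mathbb ET(\xi)\le\sqrt{2\log(n/h)}$. Iterating (5) yields
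$$L\,\mathbb ET(y(k))\le\sigma\|\phi_j\|\sqrt{2\log(n/h)}+O\big((1-\gamma L)^k\big).$$

*Step 3: the error.* Since $|U|\ge h$, we have $\langle\phi_j,\bar x_U(k)\rangle\le T(y(k))$. Summing over $j$ gives
$$-\mathbb E\langle u,\nabla F(\bar x_U(k))\rangle\ge Pa-qa\sigma\|\phi_1\|\sqrt{2\log(n/h)}-O\big((1-\gamma L)^k\big).$$
The time average of the last term is $O(1/(\gamma K))$, which tends to zero. As $\nabla F$ is affine, the time average of the left side is at most $\max_{i\in U}\|\nabla F(x_i)\|_K$. Whenever (4) is at most $\tau^2$, we conclude that
$$\sqrt{\mathcal E}\ge Pa-qa\sigma\|\phi_1\|\sqrt{2\log(n/h)} . \tag{6}$$

*Step 4: part (a).* Take $q=d$ and $t=f$, so that $P/(1-P)=\kappa$. For small $a'$, choose $a$ so that (4) equals $\tau^2$. In (6), set $\sigma=0$ or let $\sigma\to0$. Then let $a'\to0$, which gives $(Pa)^2\to\kappa\tau^2$.

*Step 5: part (b).* The bound $\kappa_1\tau^2$ follows from the usual indistinguishability argument [4,5]. Put $P=f/\bar n$ and $a^2=\tau^2/(P(1-P))$. Give $f$ agents the linear term $ae_1$, another $f$ agents the term $-ae_1$, and the rest no linear term. Either of the first two groups may be the Byzantine one. In both cases the heterogeneity is $\tau^2$, and the two possible gradients are $Lx\mp Pae_1$. At any agent of the third group, their squared norms average to at least $P^2a^2=\kappa_1\tau^2$.

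Now put $q_0=\delta\tau^2/(32\sigma^2\ell')$. If $q_0<1$, the bound just proved is the larger one. Otherwise take
$$q=\min\{d,\lfloor q_0\rfloor\},\qquad t=\lceil f/2\rceil,\qquad P=qt/\bar n,\qquad a=a'=\tau/\sqrt{2P}.$$
Then (4) is at most $\tau^2$. Also $a\|\phi_1\|\le1$, $h\ge f/2$ and $P\ge q\delta/2$. By (6) and $q\le q_0$,
$$\sqrt{\mathcal E}\ge\tfrac12\tau\sqrt{q\delta}-q\sigma\sqrt{2\ell'}\ge\tfrac14\tau\sqrt{q\delta}.$$
Since $q\ge\frac12\min\{d,q_0\}$, the claim follows. ∎

**Remark 2.** Suppose that (2) is required only up to distance $\gamma\varrho$. Then the bound in (5) gains a term $\gamma\varrho\|\phi_j\|$. For $\sigma=0$, the same proof gives $\mathcal E\ge\frac{\delta\tau^2}{32}\min\{d,\delta\tau^2/(16\varrho^2)\}$. In high dimension, a noiseless algorithm with error $O(\delta\tau^2)$ must therefore be allowed to leave the hull by $\Omega(\gamma\sqrt\delta\,\tau)$.

### 3.2 Consensus and Convergence of Capped RVC

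**Theorem 2.** (Capped RVC). Let Assumptions 1–3 hold.

(a) If Algorithm 1 collects its lists by the agreement step and $\gamma\le1/(2L)$, then all normal agents hold the same $x(k)$, and
$$\|\nabla F(x)\|_K^2\le\frac{2(F(0)-F^*)}{\gamma K}+\frac{2\gamma L\omega^2}{\bar n}+\kappa\omega^2 .$$
In particular, $\mathcal E\le\kappa\omega^2$.

(b) If it uses one transmission per iteration, without agreement, and $n>(2d+1)f$, then $\sup_k\mathbb E\,\mathrm{Var}(x(k))=O(\gamma^2)$ as $K\to\infty$, and
$$\mathcal E\le\frac{df}{n-(2d+1)f}\,\omega^2 .$$

**Proof.** Put $D_k^2=\mathbb E\,\mathrm{Var}(x(k))$ and $\pi(k)=\bar x(k+1)-\bar{\tilde x}(k)$. In (1), replacing $\nabla F_i(x_i)$ by $\nabla F_i(\bar x)$ changes the gradient by at most $L\|x_i-\bar x\|$. The triangle inequality and Assumption 2 give
$$\big(\mathbb E\,\mathrm{Var}(\tilde x(k))\big)^{1/2}\le(1+\gamma L)D_k+\gamma\omega .$$
Each normal agent's list contains the true normal entries. Apply Lemma 1(b) with $H=\overline{\mathcal V}$, and average over the normal agents:
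$$\mathbb E\|\pi(k)\|^2+D_{k+1}^2=\frac1{\bar n}\sum_{i\in\overline{\mathcal V}}\mathbb E\|x_i(k+1)-\bar{\tilde x}(k)\|^2\le\kappa\big[(1+\gamma L)D_k+\gamma\omega\big]^2 . \tag{7}$$
The average $\bar x$ satisfies the recursion of Lemma 2, with
$$\|b\|_K\le\|\pi\|_K/\gamma+L\sup_kD_k,\qquad \|\zeta\|_K^2\le\omega^2/\bar n .$$

In case (a), $D_k=0$ for all $k$. Then (7) gives $\|b\|_K^2\le\kappa\omega^2$, and Lemma 2 applies.

In case (b), $\kappa<1$, so $\kappa'=\kappa(1+\gamma L)^2<1$ for large $K$. By (7), $D_{k+1}\le\sqrt{\kappa'}(D_k+\gamma\omega)$. Since $D_0=0$, this gives $\sup_k D_k=O(\gamma)$. The right side of (7) is at most
$$\kappa'(D_k+\gamma\omega)^2\le D_k^2+\frac{\kappa'}{1-\kappa'}\gamma^2\omega^2 .$$
Summing over $k$ gives $\|\pi\|_K^2/\gamma^2\le\kappa'\omega^2/(1-\kappa')$. Lemma 2 and Remark 1 yield $\mathcal E\le\kappa\omega^2/(1-\kappa)$, which is the stated bound. ∎

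**Remark 3.** Case (b) uses the communication model of [1]. By (3), the mixing matrix satisfies $\|\mathbf M(k)-\mathbf 1\mathbf 1^\top/\bar n\|_F^2\le\kappa$. Hence the quantity $\chi^2$ of [1] and the spectral constant $\mu$ of its Assumption 5 are both at most $\kappa$.

### 3.3 Convergence of Tracking RVC

The noiseless lower bound arises because the safe area can collapse to a point far from the mean. The next lemma measures how well noise prevents this.

We use two standard facts about the empirical measure $\hat\mu$ of $N$ independent points in $\mathbb R^d$. Let $W$ be the supremum of $|\hat\mu-\mathbb E\hat\mu|$ over open halfspaces. Then, for an absolute constant $C$ and all $s>0$,
$$\mathbb EW\le C\sqrt{d/N},\qquad \Pr(W>\mathbb EW+s)\le e^{-2Ns^2}. \tag{8}$$
The first is the Vapnik–Chervonenkis bound [24, Theorem 8.3.23]. Its proof, by symmetrization and conditioning on the points, does not need identical distributions. The second is the bounded differences inequality.

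**Lemma 3.** There is an absolute constant $C_0$ with the following property. Let $n\ge C_0df$, $\sigma>0$ and $r=\sigma\sqrt{\ell/32}$. Fix a unit vector $u$ and vectors $(g_i)_{i\in\overline{\mathcal V}}$, and put $v^2=\mathrm{Var}(g)$. For normal $i$, let $z_i=g_i+\eta_i$ with independent $\eta_i\sim N(0,\sigma^2I_d)$. The other $z_i$ may depend arbitrarily on the noise. Then
$$\mathbb E\min_{y\in S(z)}\langle u,y-\bar g\rangle\le\Psi(v^2):=\min\Big\{\sqrt{\kappa(v^2+\sigma^2)},\ \frac{16\delta v^2}{r}-\frac r4\Big\}.$$

**Proof.** Assume $\bar g=0$, and call the minimum on the left $\psi$. Taking $C_0$ large makes $\delta$, $d\delta$ and $\kappa$ small, and makes $n$ and $\ell\ge\log(C_0/2)$ large. In particular, $\sigma\le r$.

By Lemma 1, $\psi\le\langle u,\bar z\rangle+\sqrt{\kappa\mathrm{Var}(\langle u,z\rangle)}$. Taking expectations proves the first bound.

For the second bound, put $R=r/(12\delta)$. If $v>R/2$, then $\sigma\le r<24\delta v\le v$, and
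$$\frac{16\delta v^2}r-\frac r4\ge\Big(\frac23-6\delta\Big)v\ge\sqrt{2\kappa}\,v\ge\sqrt{\kappa(v^2+\sigma^2)} .$$
We may therefore assume $v\le R/2$.

*Step 1: discarding distant points.* Let $I=\{i\in\overline{\mathcal V}:\|g_i\|\le R\}$ and $N=|I|$. Markov's inequality gives $N\ge\frac34\bar n\ge\frac23n$. Since $\bar g=0$,
$$\|\bar g_I\|\le\frac1N\sum_{i\in\overline{\mathcal V}\setminus I}\|g_i\|\le\frac{\bar nv^2}{NR}\le\frac{16\delta v^2}r . \tag{9}$$

*Step 2: a good event.* Let $\hat\mu$ be the empirical measure of $(z_i)_{i\in I}$, and let $\mu=\mathbb E\hat\mu$. Put $\varepsilon=e^{-\ell/4}$, so that $\varepsilon^4=(f+d)/n$. Let $A$ be the event that
$$W\le\varepsilon\qquad\text{and}\qquad\sum_{i\in I}\|\eta_i\|^2\le2Nd\sigma^2 .$$
By (8), $\mathbb EW=O(\varepsilon^2)\le\varepsilon/2$. So the first condition fails with probability at most $e^{-N\varepsilon^2/2}\le e^{-\sqrt n/3}$. By the chi-square Chernoff bound, the second fails with probability at most $(2/e)^{Nd/2}$. Hence $\Pr(A^c)\le2e^{-\sqrt n/3}$.

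*Step 3: on $A$, the safe area contains the ball of radius $r/2$ about $\bar z_I$.* For a unit vector $w$, write $\Pi_s=\{x:\langle w,x\rangle>s\}$. The likelihood ratio of two Gaussians with variance $\sigma^2$ and means $2r$ apart has second moment $e^{4r^2/\sigma^2}$. Apply Cauchy–Schwarz to each component of $\mu$, and then use concavity of the square root. For all $w$ and $s$,
$$\mu(\Pi_{s-2r})\le e^{2r^2/\sigma^2}\sqrt{\mu(\Pi_s)}=\varepsilon^{-1/4}\sqrt{\mu(\Pi_s)} . \tag{10}$$

Fix an outcome in $A$ and any $w$. Put $X_i=\langle w,z_i\rangle$ for $i\in I$. Let $\bar X$ be their mean and $s$ their $(f+1)$-th largest value. The set $B=\{i\in I:X_i>s\}$ has at most $f$ elements, so $\mu(\Pi_s)\le f/N+\varepsilon\le2\varepsilon$. By (10),
$$\hat\mu(\Pi_{s-2r})\le\varepsilon+\sqrt2\,\varepsilon^{1/4}\le\tfrac12 .$$
Thus at least half of the $X_i$ are at most $s-2r$, which gives $\bar X-s\le-r+N^{-1}\sum_{i\in B}(X_i-s)$. Equivalently,
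$$\Big(1-\frac{|B|}N\Big)(s-\bar X)\ge r-\frac1N\sum_{i\in B}(X_i-\bar X).$$
Using $\|g_i-\bar g_I\|\le2R$ and Cauchy–Schwarz,
$$\frac1N\sum_{i\in B}(X_i-\bar X)\le\frac{2fR}N+\frac1N\Big(f\sum_{i\in I}\|\eta_i-\bar\eta_I\|^2\Big)^{1/2}\le\frac r4+\sigma\sqrt{3d\delta}\le\frac r2 .$$
Therefore $s\ge\langle w,\bar z_I\rangle+r/2$.

Every index set $H$ of size $\bar n$ omits only $f$ indices, so it contains some $i\in I$ with $X_i\ge s$. This holds for every $w$. Hence the support function of $\mathrm{conv}\{z_i:i\in H\}$ dominates that of the ball, which proves the claim.

*Step 4: taking expectations.* Put $\psi'=\psi-\langle u,\bar z_I\rangle$. On $A$ we have $\psi'\le-r/2$. On every outcome, $S(z)$ is a nonempty subset of the normal hull, so $|\psi'|\le2\max_{i\in\overline{\mathcal V}}|\langle u,z_i\rangle|$. Since $v\le nr$ and $\sigma\le r$, it follows that $\mathbb E\psi'^2\le4n(v^2+\sigma^2)\le8n^3r^2$. By Cauchy–Schwarz,
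$$\mathbb E\psi'\le-\frac r2\Pr(A)+4n^{3/2}e^{-\sqrt n/6}\,r\le-\frac r4 .$$
Finally, $\mathbb E\bar z_I=\bar g_I$, and (9) completes the proof. ∎

**Theorem 3.** (Tracking RVC). There are absolute constants $C_0,C_1,C_2$ such that, under Assumptions 1–3 with $n\ge C_0df$ and $\sigma>0$, Algorithm 2 satisfies
$$\mathcal E\le C_1\delta\nu^2\min\Big\{d,\ 1+\frac{\delta\nu^2}{\sigma^2\ell}\Big\}.$$
If $\sigma^2\ell\ge C_2\delta\nu^2$, then $\mathcal E\le\kappa_1\tau^2$.

**Proof.** Put $G(k)=\nabla F(x(k))$ and $\hat G(k)=\mathrm{TM}(m(k))$. The point $y(k)$ lies in the hull of the normal $z_i(k)=g_i(k)+\eta_i(k)$. Hence
$$\mathbb E\|y(k)-G(k)\|^2\le\sum_{i\in\overline{\mathcal V}}\mathbb E\|z_i(k)-G(k)\|^2\le n\omega^2 . \tag{11}$$
By induction, using (11) and Lemma 1(c), all quantities below are square integrable. We write $o_K$ for any quantity bounded by $CK^{-1/8}(1+\|G\|_K)$, where $C$ depends on neither $K$ nor the attack.

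*Step 1: the gradient estimate.* For normal $i$, the error $\epsilon_i(k)=m_i(k)-\nabla F_i(x(k))$ satisfies
$$\epsilon_i(k+1)=(1-\alpha)\epsilon_i(k)+\alpha[z_i(k)-\nabla F_i(x(k))]+[\nabla F_i(x(k))-\nabla F_i(x(k+1))].$$
The first bracket is a martingale difference with variance at most $\omega^2$. The second has norm at most $\gamma L\|y(k)\|$. Unrolling the recursion and using (11),
$$\|\epsilon_i\|_K\le\frac{\|\epsilon_i(0)\|}{\sqrt{\alpha K}}+\sqrt\alpha\,\omega+\frac{\gamma L}\alpha\|y\|_K=o_K .$$
Let $\epsilon(k)=(\bar n^{-1}\sum_{i\in\overline{\mathcal V}}\|\epsilon_i(k)\|^2)^{1/2}$, so that $\|\epsilon\|_K=o_K$. Lemma 1(c) and $\kappa_1\le1$ give
$$\|\hat G(k)-G(k)\|\le\sqrt{\kappa_1}\,\tau+2\epsilon(k). \tag{12}$$

*Step 2: the accumulated deviation.* The vectors $Q(k)$, $G(k)$ and $\hat G(k)$ are determined before iteration $k$. Let $\mathbb E_k$ denote expectation given that past.

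When $Q(k)\neq0$, condition also on the $g_i(k)$ and apply Lemma 3 with $u=Q(k)/\|Q(k)\|$. We have $\mathbb E_k\bar g(k)=G(k)$ and $\mathbb E_k\mathrm{Var}(g(k))\le\nu^2$. Since $\Psi$ is concave and increasing,
$$\mathbb E_k\langle Q(k),y(k)-G(k)\rangle\le\Psi(\nu^2)\|Q(k)\| .$$
This is trivially true when $Q(k)=0$. Put $b_0=\max\{0,\Psi(\nu^2)+\sqrt{\kappa_1}\tau\}$. With (12), we obtain
$$\mathbb E_k\|Q(k+1)\|^2\le(1-\alpha)^2\|Q(k)\|^2+2(1-\alpha)(b_0+2\epsilon(k))\|Q(k)\|+\mathbb E_k\|y(k)-\hat G(k)\|^2 .$$
Take expectations, average over $k$, use $Q(0)=0$, and multiply by $\alpha/(2-\alpha)$. For $Y=\alpha\|Q\|_K$, this gives
$$Y^2\le(b_0+2\|\epsilon\|_K)Y+\alpha\|y-\hat G\|_K^2 .$$
By (11) and (12),
$$Y\le b_0+2\|\epsilon\|_K+\sqrt\alpha\,\|y-\hat G\|_K\le b_0+o_K .$$

*Step 3: descent.* The virtual iterate $p(k)=x(k)+\gamma Q(k)$ satisfies
$$p(k+1)=p(k)-\gamma[\hat G(k)+\alpha Q(k)].$$
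Moreover, $\|G-\nabla F(p)\|_K\le\gamma LY/\alpha=o_K$. Apply Lemma 2 with $\zeta=0$ and $b=\hat G+\alpha Q-\nabla F(p)$. This yields $\|G\|_K\le\sqrt{\kappa_1}\tau+b_0+o_K$. Since $\|G\|_K$ is finite, its contribution to $o_K$ can be moved to the left. Hence
$$\sqrt{\mathcal E}\le\sqrt{\kappa_1}\,\tau+b_0 . \tag{13}$$

*Step 4: evaluating $b_0$.* For large $C_0$, we have $\kappa_1\le2\delta$, $\kappa\le2d\delta$ and $\delta\le1/144$.

If $r\ge12\sqrt\delta\,\nu$, then $\Psi(\nu^2)\le-\frac53\sqrt\delta\,\nu\le-\sqrt{\kappa_1}\tau$, so $b_0=0$. This proves the second claim with $C_2=32\cdot144$, and also the first claim in this range.

Otherwise $\sigma\le r\le\nu$, so $\Psi(\nu^2)\le\min\{2\sqrt{d\delta}\,\nu,\ 16\delta\nu^2/r\}$. Substituting into (13) proves the first claim. ∎

### 3.4 The Reversed Trade-off between Privacy and Accuracy

**Theorem 4.** (Optimal learning error). Let Assumption 3 hold.

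(a) If $\theta=0$, then
$$\mathcal E^*(0)=\lim_{\sigma\to0}\mathcal E^*(\sigma)=\frac{df}{n-(d+1)f}\,\tau^2 .$$

(b) If $\theta\le\tau$ and $n\ge\max\{C_0df,d^2\}$, then for all $\sigma>0$,
$$\mathcal E^*(\sigma)\asymp\delta\tau^2\min\Big\{d,\ 1+\frac{\delta\tau^2}{\sigma^2\log(1/\delta)}\Big\}.$$

(c) If $n\ge C_0df$, $\sigma>0$ and $\sigma^2\ell\ge C_2\delta(\tau^2+\theta^2)$, then
$$\mathcal E^*(\sigma)=\frac f{n-2f}\,\tau^2 .$$
This value is optimal even among algorithms that are not hull-preserving.

**Proof.** Part (a) combines Theorems 1(a) and 2(a). Part (c) combines Theorems 1(b) and 3, since the proof of the lower bound $\kappa_1\tau^2$ does not use (2).

For (b), the condition $n\ge d^2$ gives
$$\frac n{f+d}\ge\frac12\min\Big\{\frac nf,\sqrt n\Big\}\ge\frac1{2\sqrt\delta}.$$
Thus $\ell\asymp\ell'\asymp\log(1/\delta)$. Also $\nu\asymp\tau$, so Theorems 1(b) and 3 match. ∎

Without the condition $n\ge d^2$, the two bounds in (b) differ by at most a factor $O(\ell'/\ell)=O(\log d)$.

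To interpret $\sigma$, recall concentrated geo-privacy (CGP) [25]. A mechanism is $\rho$-CGP if, for every order $a>1$, the Rényi divergence between its outputs on datasets $\mathcal D$ and $\mathcal D'$ is at most $a\rho\|\mathcal D-\mathcal D'\|^2$. In [1], this distance is the largest distance between corresponding records, and gradients are $L'$-Lipschitz in the data.

Our aggregation phases only process transmitted vectors. The Gaussian mechanism and composition [25] therefore give each agent $\rho=KL'^2/(2\sigma^2)$. We do not use the additional subsampling factor in [1, Theorem 3], which is unavailable in this metric. Indeed, subsampling has no effect when all records coincide and are moved together.

For large $d$, raising $\sigma$ from zero to the threshold in (c) thus strengthens privacy and lowers the optimal asymptotic error by a factor greater than $d$. The two effects share a cause. Inequality (10), which keeps the safe area from collapsing, is the order-two Rényi privacy bound of the Gaussian mechanism.

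**Remark 4.** As in the asymptotic analysis of [1], $\sigma$ is fixed while $K\to\infty$. More noise still enlarges the transient terms. If the total privacy budget is fixed instead, then $\sigma$ must grow with $K$, and finite-sample privacy costs such as those in [17] remain.

## 4 NUMERICAL EXAMPLE

The experiment in [1] has $n=14$ and $f=1$. Its neural network has $12$ weights, not counting biases. The table evaluates our exact formulas for $d=12$, $f=1$ and $\sigma=\theta=0$. By Lemmas 1(c) and 2, gradient descent with the trimmed mean attains the unconstrained value.

| $n$ | Best hull-preserving error | Best unconstrained error | Ratio |
|---|---|---|---|
| 14 | $12\,\tau^2$ | $\tau^2/12$ | 144 |
| 26 | $12\tau^2/13$ | $\tau^2/24$ | 22.2 |
| 100 | $12\tau^2/87$ | $\tau^2/98$ | 13.5 |

These are worst-case values. They do not contradict the good performance reported in [1] on one particular task.

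## 5 CONCLUSIONS

We determined how far the learning error of ImprovDML can be reduced by changing its graph and its RVC rule. Without noise, the limit is exactly $df\tau^2/(n-(d+1)f)$. Enough privacy noise removes the dimension factor, and a rule with memory then attains the unconstrained optimum without ever leaving the hull.

Our exact upper bounds and Algorithm 2 use the agreement step. The constant $C_0$ from our proof is large, and a logarithmic gap remains when $n<d^2$. Both rules are defined through $\binom nf$ convex sets, and we do not claim that they are computationally efficient. Attaining the same errors in polynomial time and on sparse graphs remains open.
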